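# Gaussian Phase Retrieval with $k$-wise Independent Heavy-Tailed Noise: The Sample Exponent Is $k/(k-1)$ for Even $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In phase retrieval one observes $y_i=\langle a_i,x^*\rangle^2+\zeta_i$ and seeks $x^*\in\mathbb R^n$. For Gaussian sensing vectors, Das and Batra recover $x^*$ in polynomial time from $\tilde O(n)$ samples, at every fixed noise-to-signal ratio, despite heavy tails and adversarial corruption. Their stochastic noise is meant to capture errors that are uncorrelated across samples, but their analysis uses full independence. We determine how far this can be relaxed. Let the noise be $k$-wise independent given the sensing vectors, with $k$ even and variance $\sigma^2$. If $\sigma^2<2\|x^*\|^4$, then $O(n)$ samples suffice, already for $k=2$. If $\sigma^2>2\|x^*\|^4$, the sample complexity jumps to $\tilde\Theta(n^{k/(k-1)})$. The lower bound holds for all estimators, without any corruption, and with the noise distribution known. The upper bounds are attained in polynomial time under a constant fraction of corruptions. For $k\ge4$ they beat the exponent $1+2/k$ given by the trace method.

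## 1 Introduction

**Phase retrieval.** An unknown nonzero signal $x^*\in\mathbb R^n$ is measured through

$$y_i=\langle a_i,x^*\rangle^2+\zeta_i,\qquad i=1,\dots,m. \tag{1}$$

The $a_i\sim\mathcal N(0,I_n)$ are independent and form the rows of a matrix $A$. The sign of $x^*$ is lost, so error is measured by $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$.

**Measurement error model.** We keep the sensing vectors and the adversary of [4, 7], and weaken the assumption on the noise.

**Model 1.1 ($k$-wise independent noise with strong adversarial corruption).** Conditionally on $A$, any $k$ of the $\zeta_i$ are independent, $\mathbb E[\zeta_i\mid A]=0$, and $\mathbb E[\zeta_i^2\mid A]\le\sigma^2$. An adversary who knows $x^*$ and the data then replaces at most $\epsilon m$ pairs $(a_i,y_i)$. The learner receives the resulting pairs $(\tilde a_i,\tilde y_i)$.

Our hard instances satisfy a stronger condition.

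**Definition 1.2.** The noise is *$k$-wise i.i.d. with law $\nu$* if, conditionally on $A$, any $k$ of its entries are i.i.d. with a law $\nu$ that does not depend on $A$.

If $\nu$ is centered with a finite fourth moment, any $k$ such samples are distributed exactly as independent clean samples from Model 1.2 of [7].

**Motivation for limited independence.** Das and Batra [7] divide errors into two kinds. Correlated errors are charged to the adversary, and uncorrelated errors are treated as heavy-tailed noise. Their model lists only conditions on single samples, while their proofs invoke estimators for i.i.d. data.

In linear regression the difference is harmless. Least squares has mean squared error $\sigma^2n/(m-n-1)$ whenever the noise is conditionally centered and uncorrelated with variance $\sigma^2$. One may therefore hope that the near-linear bound of [7] extends to uncorrelated noise, or at least to $k$-wise independent noise for some constant $k$. We show that it does not.

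**Prior work on phase retrieval with heavy-tailed noise.** Buna and Rebeschini [4] obtained error $O(\sigma\sqrt\epsilon/\|x^*\|)$ from $\tilde O(n)$ samples in exponential time. Das and Batra [7] made the time polynomial, and Das, Chatterjee and Batra [8] made it nearly linear for unit signals. Li, Ruan and Zhang [12] allow noise without moments, with $O(n\log n)$ samples. These analyses all use independent samples.

For an arbitrary noise vector, PhaseLift has error $O(\|\zeta\|_1/(m\|x^*\|))$ from $O(n)$ samples [5]. This bound does not decrease with $m$, and it is vacuous once the noise-to-signal ratio exceeds a constant. We know of no earlier characterization of the sample complexity under limited independence.

**Our results.** The table gives the sample complexity for a fixed noise-to-signal ratio $r=\sigma/\|x^*\|^2$, a fixed small $\epsilon$ and a fixed small failure probability.

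| Noise | $r<\sqrt2$ | $r>\sqrt2$ |
|---|---|---|
| pairwise independent | $O(n)$ | $\tilde\Theta(n^2)$ |
| 4-wise independent | $O(n)$ | $\tilde\Theta(n^{4/3})$ |
| $k$-wise independent, $k$ even | $O(n)$ | $\tilde\Theta(n^{k/(k-1)})$ |
| independent, bounded fourth moment [7] | $\tilde O(n)$ | $\tilde O(n)$ |

The transition occurs where the noise variance equals the variance $2\|x^*\|^4$ of a clean measurement. For $\epsilon>0$, an odd $k$ has the same exponent as $k-1$.

## 2 Techniques

**Where independence enters.** Spectral initialization uses the identity $\mathbb E[y(aa^\top-I)]=2x^*x^{*\top}$. It succeeds when the noise matrix $\frac1m\sum_i\zeta_ia_ia_i^\top$ has small operator norm. The question is whether $k$-wise independent noise can give this matrix a large eigenvalue, and whether that eigenvalue can be made indistinguishable from the true one.

### 2.1 Our technical contribution

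**Hiding a second signal in the noise.** We take $\zeta_i=\langle a_i,u\rangle^2-1+W_i$, where $u$ is a random unit vector and $W$ does not depend on $u$. The data are then symmetric in $x^*$ and $u$. The task is to choose $W$ so that it cancels all the dependence that $u$ creates among any $k$ coordinates.

The cumulants of order $j$ created by $u$ have entries of size about $n^{-j/2}$. We show that every flattening of the cumulant tensor has operator norm $\tilde O(m^{(j-1)/2}n^{-j/2})$. We also show, in any dimension, that tensors with small flattenings can be added to the cumulants of a standard Gaussian vector. This makes the cancellation possible while $m^{k-1}\ll n^k$.

**Theorem 2.1 (Informal).** If $r>\sqrt2$ and $m\le n^{k/(k-1)}/\operatorname{polylog}n$, no estimator achieves error $0.7\|x^*\|$ with probability above $1/2+o(1)$, even when $\epsilon=0$.

**Going beyond the trace method.** The usual way to exploit $k$-wise independence is to compute the expected trace of the $k$-th power, as in [2, 11]. For bounded noise this trace is of order $n(n/m)^{k/2}$, which is small only for $m\gg n^{1+2/k}$. The loss comes from the bulk of the spectrum.

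We use a multilinear trace, whose expectation is exactly zero. For *all* sign patterns of the noise at once, the bulk can shift this trace by only $O(\sqrt{n^k/m^{k-1}})+o(1)$. It therefore cannot offset a large eigenvalue.

**Theorem 2.2 (Informal).** For even $k$ and a small constant $\epsilon$, a polynomial-time algorithm achieves error $O(\sigma\sqrt\epsilon/\|x^*\|)$ from $O(n^{k/(k-1)})$ samples. If $r<\sqrt2$, then $O(n)$ samples suffice, with an extra factor $\sqrt{\log(1/\epsilon)}$ in the error.

**Comparison with [7].** Theorem 2.1 does not contradict [7] for i.i.d. samples. It shows that no constant order of independence supports the same guarantee. Our algorithm uses a single batch, since different batches would have dependent noise. It needs no fourth moment, and it does not take a bound on $r$ as input.

**Comparison with prior techniques.** Several ingredients are borrowed.

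- Adjusting cumulants by a polynomial perturbation of a Gaussian goes back to Cornish and Fisher [6].
- Bounding a tensor network by orienting it from inputs to outputs follows Mingo and Speicher [13].
- Repairing almost $k$-wise independence by a mixture follows Alon, Goldreich and Mansour [1].
- The uniform control of the bulk is in the spirit of Aubrun, Szarek and Werner [3].
- The algorithm combines covariate filtering [15], spectral reweighting [9] and robust gradient descent [4, 16].

**Roadmap of the paper.** Section 3 lists standard tools. Section 4 gives the lower bound and Section 5 the algorithm. Their deferred proofs are in Appendices A and B.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. The average over $i\in[m]$ is denoted $\operatorname{av}$. Constants $c,C$ may change from line to line. A *cut* of a set is a partition into two nonempty parts.

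**Fact 3.1 (Gaussian polynomials [10, 14]).** A polynomial $f$ of degree at most $d$ in a Gaussian vector satisfies $\|f\|_q\le C_dq^{d/2}\|f\|_1$ for $q\ge1$, and $\mathbb P(|f|>t\|f\|_2)\le C_de^{-c_dt^{2/d}}$.

The joint cumulant of $j$ Wick products of centered Gaussians is a sum over perfect matchings of their factors. The sum runs over matchings that connect all $j$ products and pair no two factors of the same product. Each matching contributes the product of the covariances of its pairs.

**Fact 3.2 (Gaussian concentration [18, 19]).** A standard Gaussian vector lies farther than $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$. If $m\ge n$, then $\mathbb P(\|A\|>3\sqrt m)\le e^{-m/2}$, and $\mathbb E\|\operatorname{av}s_i(a_ia_i^\top-I)\|\le C\sqrt{n/m}$ for every fixed $s\in[-1,1]^m$.

**Fact 3.3 (Matrix sums [17]).** For fixed symmetric $d\times d$ matrices $H_i$ and independent uniform signs $\varepsilon_i$,

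$$\mathbb E\Big\|\sum_i\varepsilon_iH_i\Big\|\le C\sqrt{\log 2d}\,\Big\|\sum_iH_i^2\Big\|^{1/2}.$$

For independent positive semidefinite $d\times d$ matrices $Y_i$,

$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2d)\,\mathbb E\max_i\|Y_i\|.$$

## 4 Lower Bound for Phase Retrieval with $k$-wise Independent Noise

We begin with the formal version of Theorem 2.1.

**Theorem 4.1.** Fix integers $k\ge2$, $L\ge1$ and a variance $\sigma^2>2L$. There are a constant $C_k$ and a centered law $\nu$, with variance $\sigma^2$ and finite fourth moment, such that the following holds for large $n$ and

$$m\le n^{k/(k-1)}/\log^{C_k}n. \tag{2}$$

There is a joint law of $(A,\zeta)$ under which the noise is $k$-wise i.i.d. with law $\nu$. If $x^*$ is uniform on the unit sphere and independent of $(A,\zeta)$, then every estimator based on the uncorrupted data (1) satisfies

$$\mathbb P\big(\operatorname{dist}(\hat x,x^*)\le0.7\big)\le\frac1{L+1}+o(1).$$

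Adding a constant to the noise gives the same bound for the nonzero-mean model of [4, 7]. The theorem follows from one construction.

**Proposition 4.2 (Hiding a signal).** Fix $k\ge2$ and $\sigma^2>2$. There is a centered law $\nu$, with variance $\sigma^2$ and finite fourth moment, with the following property. For large $n$ and $m$ satisfying (2), there is $k$-wise i.i.d. noise $\zeta$ with law $\nu$ such that $(A,\zeta)$ is within total variation distance $o(1)$ of

$$\big(A,\ (\langle a_i,u\rangle^2-1+W_i)_{i\le m}\big).$$

Here $W$ is a random vector, and $u$ is uniform on the sphere and independent of $(A,W)$.

*Proof of Theorem 4.1.* Given $A$, add $L$ independent copies of this noise, each of variance $\sigma^2/L>2$. The sum is $k$-wise i.i.d. Up to total variation distance $o(1)$,

$$y_i=\langle a_i,x^*\rangle^2+\sum_{l=1}^L\langle a_i,u_l\rangle^2+W_i',$$

where $x^*,u_1,\dots,u_L$ are i.i.d. and independent of $(A,W')$. By symmetry, $\hat x$ is equally likely to be within $0.7$ of each of these $L+1$ vectors. With probability $1-o(1)$ their pairwise distances exceed $1.4$, and then at most one of these events occurs. ∎

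### 4.1 Three lemmas behind the construction

Put $N=4k+2$ and $\beta=\log n/\sqrt n$. Call $(a_i)_{i\in S}$ *balanced* if all entries of its normalized Gram matrix $(\langle a_i,a_l\rangle/n)$ are within $\beta$ of those of the identity. Since $m\le n^2$, the entire family is balanced with probability $1-n^{-\omega(1)}$.

Let $h_\alpha=\mathrm{He}_{2\alpha}/(2^\alpha\alpha!)$, where $\mathrm{He}_d$ is the monic Hermite polynomial for $\mathcal N(0,1)$. For $|S|\le k$ and formal variables $\theta_i$, define

$$\psi_S(\theta)=\mathbb E_u\prod_{i\in S}\Big(\sum_{\alpha=0}^Nh_\alpha(\langle a_i,u\rangle)\,\theta_i^\alpha\Big).$$

Let $\chi$ be the $\chi_1^2$ law. Let $\Theta$ be the $\chi_2^2$ law minus the point mass $\delta_0$. Evaluating a polynomial at $\Theta$ means replacing $\theta^\alpha$ by the signed measure $\bigotimes_i\Theta^{*\alpha_i}$, so that products become convolutions. We measure signed measures on $\mathbb R^S$ by

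$$\|\mu\|_{(6)}=\int\prod_{i\in S}(1+|s_i|)^6\,d|\mu|(s).$$

This norm is submultiplicative under convolution.

**Lemma 4.3 (Expansion).** Suppose $|S|\le k$ and $(a_i)_{i\in S}$ is balanced. Then the coefficient of $\theta^\alpha$ in $\psi_S$ is $O(\beta^{|\alpha|})$, where $|\alpha|=\sum_i\alpha_i$. Moreover, the law of $(\langle a_i,u\rangle^2)_{i\in S}$ equals $\chi^{\otimes S}*\psi_S(\Theta)$ up to an error $O(\beta^{N+1})$ in $\|\cdot\|_{(6)}$.

So we want $W$ to contribute the reciprocal of $\psi_S$. Its existence depends on the following norm. For a tensor $D$ with $j\ge2$ legs, each cut of the legs arranges $D$ as a matrix, called a *flattening*. Let $\|D\|_\diamond$ be the largest operator norm of a flattening.

For $\alpha\in[N]^j$, let $\kappa_\alpha(a_1,\dots,a_j)$ be the joint cumulant, over $u$, of the variables $h_{\alpha_p}(\langle a_p,u\rangle)$. Define $\mathbf K_\alpha(i_1,\dots,i_j)=\kappa_\alpha(a_{i_1},\dots,a_{i_j})$ for distinct indices, and $0$ otherwise.

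**Lemma 4.4 (Small flattenings).** For $2\le j\le k$ and $m\le n^2$, we have $\mathbb E\|\mathbf K_\alpha\|_\diamond^2\le(\log n)^{O_k(1)}\,m^{j-1}/n^j$.

**Lemma 4.5 (Prescribing cumulants).** There is $c_k\in(0,1)$ such that the following holds in every dimension $d$. Let $D_j\in(\mathbb R^d)^{\otimes j}$, $2\le j\le k$, be symmetric with $\|D_j\|_\diamond\le c_k$. Then some centered random vector $Z$ has covariance $I+D_2$ and $j$-th cumulant tensor $D_j$ for $3\le j\le k$. Its coordinates are Gaussian polynomials of degree at most $k-1$.

Appendices A.1–A.5 prove these lemmas and Proposition 4.2.

### 4.2 Odd orders of independence

**Proposition 4.6.** Fix an odd $k\ge3$, $\sigma^2>2$ and $\epsilon\in(0,1)$. There is $p>0$ such that the following holds for large $n$ and $m\le n^{(k-1)/(k-2)}/\log^{C_{k-1}}n$. For some $k$-wise i.i.d. noise of variance $\sigma^2$ and some adversary in Model 1.1, every estimator of a uniform unit signal has error above $0.7$ with probability at least $p$.

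The proof is in Appendix A.6.

## 5 Robust Phase Retrieval with $k$-wise Independent Noise

Fix $\epsilon\in(0,1/2)$ and put $\ell=4\log(1/\epsilon)$. The formal version of Theorem 2.2 is as follows.

**Theorem 5.1.** There are absolute constants $c,C>0$, and a constant $K=K(k,\epsilon,\delta)$, with the following property. In Model 1.1, assume one of:

- **(a)** $k$ is even and $m\ge Kn^{k/(k-1)}$. In this case set $\gamma=1$ and $\Lambda=5$.
- **(b)** $k\ge2$, $r\le(1-\gamma)\sqrt2$ for some $\gamma\in(0,1]$, and $m\ge Kn$. In this case set $\Lambda=3\ell$.

Suppose also that $\eta:=(1+r)\ell^{3/2}\sqrt\epsilon\le c\gamma^2$. Then with probability at least $1-\delta$, Algorithm 1 satisfies

$$\operatorname{dist}(x_P,x^*)\le e^{-\gamma P/64}\|x^*\|+\frac{C\sqrt\Lambda}{\gamma}\cdot\frac{\sigma\sqrt\epsilon}{\|x^*\|}.$$

For vectors $g_1,\dots,g_m$, let $\mathrm{Filter}(g)$ be weights $\omega\in[0,1]^m$ minimizing $\|\operatorname{av}\omega_ig_ig_i^\top\|$ subject to $\operatorname{av}\omega_i\ge1-5\epsilon$. This is a semidefinite program, and a solution within a factor $1+\epsilon$ of optimal is enough.

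> **Algorithm 1.**
> **Inputs:** the pairs $(\tilde a_i,\tilde y_i)$, the level $\epsilon$, a number of steps $P$. **Output:** $x_P$.
>
> 1. **Truncation.** Obtain $y^\circ$ from $\tilde y$ by zeroing the $\lceil4\epsilon m\rceil$ entries of largest magnitude.
> 2. **Spectral initialization.** Let $\omega=\mathrm{Filter}(\tilde a)$. Let $(\hat\lambda,\hat u)$ be the top eigenpair of $\hat\Gamma=\operatorname{av}\omega_iy_i^\circ(\tilde a_i\tilde a_i^\top-I)$. If $\hat\lambda\le0$, return $0$. Otherwise set $x_0=(\hat\lambda/2)^{1/2}\hat u$.
> 3. **Gradient descent.** For $s=0,\dots,P-1$, form $\tilde g_i=(\langle\tilde a_i,x_s\rangle^2-\tilde y_i)\langle\tilde a_i,x_s\rangle\tilde a_i$. With $\omega=\mathrm{Filter}(\tilde g)$, set $x_{s+1}=x_s-\operatorname{av}\omega_i\tilde g_i/(16\|x_0\|^2)$.

A superlinear sample size is needed only for the following inequality.

**Theorem 5.2 (Matrix sums with limited independence).** Let $k\ge2$ be even and $m\ge\max(n,4)$. Let $\xi\in[-1,1]^m$ be random, with $\mathbb E[\prod_{i\in S}\xi_i\mid A]=0$ whenever $1\le|S|\le k$. Then

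$$\mathbb E\big\|\operatorname{av}\xi_ia_ia_i^\top\big\|^k\le C_k\bigg(\sqrt{\frac{n^k}{m^{k-1}}}+\sqrt{\frac nm}\,\log m\bigg).$$

Theorem 5.2 is proved in Appendix B.1, and Theorem 5.1 in Appendix B.2.

## 6 Conclusion

Near-linear sample complexity survives pairwise independent noise when the noise variance is below that of a clean measurement. Above this level it survives no constant order of independence, and we have found the exponent for every order. We have not settled the polylogarithmic gap, the boundary case $r=\sqrt2$, or the best dependence of $K$ on $\epsilon$ and $\delta$. A matching upper bound for unknown noise mean is also open here, because the pairing of samples used in [4, 7] halves the order of independence.

## Appendix A. Proofs for the Lower Bound

Constants in this appendix may depend on $k$ and $\sigma$. Exponents of $\log n$ depend only on $k$.

### A.1 Properties of the flattening norm

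**Lemma A.1.**

1. Multiplying a tensor by a function of one index, bounded by $1$, does not increase $\|\cdot\|_\diamond$. Zeroing the entries with a repeated index increases it by a factor of at most $2^{j^2}$, where $j$ is the number of legs.
2. Let $D,D'$ have sets of legs $B,B'$, each of size at least two, with $B\cap B'\neq\emptyset$. Then the tensor $D(i_B)D'(i_{B'})$, with legs $B\cup B'$, has norm at most $\|D\|_\diamond\|D'\|_\diamond$.
3. Take a connected loopless multigraph on at least two vertices. At each vertex place a tensor with one free leg and one leg per incident edge, and sum over the edge indices. The result has norm at most the product of the norms.

*Proof.* (1) The first operation multiplies each flattening by a diagonal contraction. For independent uniform signs, $\mathbb 1\{i_p\ne i_q\}=1-\mathbb E\,\varepsilon_{i_p}\varepsilon_{i_q}$. So each pair of legs costs a factor of at most $2$.

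(2) Fix a cut $(I,J)$. If it splits both $B$ and $B'$, the flattening is a submatrix of a Kronecker product of flattenings. Otherwise we may assume $B'\subseteq I$, and then $B$ is split. The flattening is that of $D$, followed by the map $f(i_{B\cap I})\mapsto f(i_{B\cap I})D'(i_{B'})$. The norm of this map is the largest Euclidean norm of a slice of $D'$ with $i_{B\cap B'}$ fixed. This is at most $\|D'\|_\diamond$.

(3) Fix a cut $(I,J)$ of the vertices. List $I$ in order of decreasing graph distance to $J$, and then $J$ in order of increasing distance to $I$. Orient all edges forward. Treat free legs in $I$ as inputs and free legs in $J$ as outputs.

Each vertex of $I$ has a later neighbor and each vertex of $J$ has an earlier one. So every vertex has both an input and an output. The flattening is therefore a product of operators, one per vertex, each a flattening of that vertex's tensor tensored with an identity. ∎

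### A.2 Proof of Lemma 4.3

Let $j=|S|$, let $G$ be the normalized Gram matrix, and let $\varphi$ be the standard Gaussian density on $\mathbb R^j$. The vector $z=(\langle a_i,u\rangle)_{i\in S}$ has density

$$p(z)=c_{n,j}(\det G)^{-1/2}\big(1-z^\top G^{-1}z/n\big)_+^{(n-j-2)/2},\qquad c_{n,j}\to(2\pi)^{-j/2}.$$

For complex $z$ with $\|z\|^2\le1/\beta$, the holomorphic continuation of $\log(p/\varphi)$ equals

$$\tfrac12z^\top(I-G^{-1})z+O\big(1+\|z\|^4/n\big)=O(1),$$

because $n\beta^2\ge1$. Let $q=kN+1$, and let $R$ be the Taylor polynomial of $p/\varphi$ of degree $2q-1$. By Cauchy's estimates, the coefficients of $R$ of degree $d$ are $O(\beta^{d/2})$, and $|p/\varphi-R|\le C\beta^q\|z\|^{2q}$ for $\|z\|^2\le1/(4\beta)$.

Outside this ball we have $1\le(4\beta\|z\|^2)^q$. Both $p$ and $\varphi|R|$ have bounded moments of each fixed order. Hence, for each fixed $t$,

$$\int(1+\|z\|)^t\,|p-\varphi R|=O(\beta^q). \tag{3}$$

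Put $b_\alpha=\int\varphi R\prod_ih_{\alpha_i}(z_i)$. The product is orthogonal to all polynomials of degree below $2|\alpha|$. So $b_\alpha=O(\beta^{|\alpha|})$, and $b_\alpha=0$ for $|\alpha|\ge q$. By (3), for $\alpha\in\{0,\dots,N\}^S$ the coefficient of $\theta^\alpha$ in $\psi_S$ is $b_\alpha+O(\beta^q)$. This proves the first claim.

For a scalar $g\sim\mathcal N(0,1)$ and $v=(1-2\mathrm it)^{-1}$,

$$\mathbb E\big[\mathrm{He}_{2\alpha}(g)e^{\mathrm itg^2}\big]=(2\alpha-1)!!\;v^{1/2}(v-1)^\alpha,$$

while odd Hermite polynomials give zero. Here $v^{1/2}$ and $v-1$ are the Fourier transforms of $\chi$ and $\Theta$. Expand $R$ in Hermite polynomials and use $(2\alpha-1)!!/(2\alpha)!=1/(2^\alpha\alpha!)$. The image of $\varphi R$ under coordinatewise squaring is then

$$\chi^{\otimes S}*\sum_\alpha b_\alpha\bigotimes_i\Theta^{*\alpha_i}.$$

Terms with some $\alpha_i>N$ are $O(\beta^{N+1})$. Together with (3), this proves the second claim. ∎

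### A.3 Proof of Lemma 4.4

**The kernel.** For $B\subseteq[j]$ let $f_B=\prod_{p\in B}h_{\alpha_p}(\langle a_p,u\rangle)$ and $\mu_B=\mathbb E_uf_B$. The function $\mu_B$ is a polynomial of degree at most $2N$ in each $a_p$. Jensen's inequality gives $\|\mu_B\|_4\le C$. Using Lemma 4.3 on the balanced event and Hölder's inequality off it, we get $\|\mu_B\|_2\le C\beta^{|B|}$.

The cumulant $\kappa_\alpha$ is a fixed linear combination of the products $\prod_{B\in\pi}\mu_B$ over partitions $\pi$ of $[j]$. The factors of each product are independent, so

$$\|\kappa_\alpha\|_2\le C\beta^j. \tag{4}$$

Fix a cut $(I,J)$ of $[j]$. View functions of $(a_I,a_J)$ as integral operators between Gaussian $L^2$ spaces, so that the $L^2$ norm is the Hilbert–Schmidt norm. For a block $B$ split by the cut, write

$$\mu_B=\mu_{B\cap I}\,\mu_{B\cap J}+\Delta_B,\qquad\|\Delta_B\|_2\le C\beta^{|B|}.$$

Then $\Delta_B=U_I^*U_J$, where $(U_IF)(u)=\mathbb E_{a_{B\cap I}}[F\cdot(f_{B\cap I}-\mu_{B\cap I})]$ and $U_J$ is defined likewise. These operators commute with rotations, and their ranges consist of even, mean-zero functions on the sphere.

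Thus $U_IU_I^*$ and $U_JU_J^*$ are scalar on each space of spherical harmonics, and vanish except in degrees $2,4,\dots$. Each of those spaces has dimension at least $(n-1)(n+2)/2\ge n^2/2$. Every nonzero singular value of $\Delta_B$ therefore has multiplicity at least $n^2/2$, and so $\|\Delta_B\|\le C\beta^{|B|}/n$.

Substitute this decomposition into $\kappa_\alpha$. The terms with no factor $\Delta_B$ add up to the joint cumulant of a family with two independent parts, which is zero. Every other term is a tensor product containing some $\Delta_B$. Hence

$$\|\kappa_\alpha\|_{L^2(a_J)\to L^2(a_I)}\le C\beta^j/n. \tag{5}$$

**Sampling the kernel.** Color $[m]$ uniformly at random with $j$ colors. Then $\mathbf K_\alpha$ is $j^j$ times the expectation of its restriction to the tuples in which each $i_p$ has color $p$. By convexity, it suffices to bound this restriction for a fixed coloring.

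Let $H_p$ be the following matrix, with rows and columns arranged by the cut $(I,J)$. The first $p$ arguments of $\kappa_\alpha$ run over their color classes. The remaining arguments are expanded in an orthonormal basis of polynomials of degree at most $2N$. Its dimensions are $n^{O(1)}$. The norm of $H_0$ is bounded by (5), and $H_j$ is the flattening we need.

Condition on the first $p-1$ classes, and transpose if needed so that argument $p$ indexes rows. Then $H_p$ is a stack of at most $m$ i.i.d. blocks $V(a_i)$, with $\mathbb E\,V^\top V=H_{p-1}^\top H_{p-1}$.

Unconditionally, $\|V(a_i)\|_F^2$ is a Gaussian polynomial of bounded degree. By (4), its mean is at most $Cm^{p-1}\beta^{2j}$. Apply Fact 3.3, and bound the maximum over $i$ by Fact 3.1 with $q=\log n$. This gives

$$\mathbb E\|H_p\|^2\le2m\,\mathbb E\|H_{p-1}\|^2+(\log n)^{O(1)}m^{p-1}\beta^{2j}.$$

Iterating yields $\mathbb E\|H_j\|^2\le(\log n)^{O(1)}\beta^{2j}(m^j/n^2+m^{j-1})$. Since $m\le n^2$, summing over cuts proves the lemma. ∎

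### A.4 Proof of Lemma 4.5

For symmetric tensors $T=(T_2,\dots,T_k)$, put $\|T\|=\max_j\|T_j\|_\diamond$. With $g\sim\mathcal N(0,I_d)$ and colons denoting Wick products, let

$$Z_p=g_p+\sum_{j=2}^k\frac1{j!}\sum_{q_2,\dots,q_j}T_j(p,q_2,\dots,q_j)\,{:}g_{q_2}\cdots g_{q_j}{:}\,.$$

By Fact 3.1, the $j$-th cumulant tensor of $Z$ is a sum of networks as in Lemma A.1(3). Each vertex carries either some $T_l/l!$ or the identity matrix, which comes from the term $g_p$. The number of networks depends only on $k$.

An identity vertex has exactly one edge. So a network without $T$ occurs only for $j=2$, where it contributes $I$. A network with exactly one $T$ is a star centered at $T_j/j!$. There are $j\cdot(j-1)!$ such stars, and they sum to $T_j$.

The cumulant is therefore $\mathbb 1\{j=2\}I+T_j+Q_j(T)$, where $Q_j(T)$ is symmetric and each of its terms contains at least two factors $T$. By Lemma A.1(3), whenever $\|T\|,\|T'\|\le\rho\le1$,

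$$\|Q(T)\|\le C\rho^2,\qquad\|Q(T)-Q(T')\|\le C\rho\,\|T-T'\|,$$

with $C$ depending only on $k$. For small $c_k$, the map $T\mapsto D-Q(T)$ is a contraction of the ball of radius $2c_k$ into itself. Its fixed point gives $Z$. ∎

### A.5 Proof of Proposition 4.2

For $2\le j\le k$, condition (2) implies $m^{j-1}/n^j\le\log^{-C_k}n$. Take $C_k$ large. By Lemma 4.4 and Markov's inequality, with probability $1-o(1)$ the rows of $A$ are balanced and

$$\lambda:=\max_{j,\alpha}\|\mathbf K_\alpha\|_\diamond\le(\log n)^{-k^2-k-1}.$$

Fix such an $A$. For any other $A$, we take $\zeta$ i.i.d. with the law $\nu$ defined in Step 3, and $W=0$.

**Step 1: cumulants of the reciprocal.** Work modulo $\theta_i^{N+1}$ for all $i$, and let $\phi_S=1/\psi_S$. By the geometric series and Lemma 4.3, the coefficient of $\theta^\alpha$ in $\phi_S$ is $O(\beta^{|\alpha|})$.

Define the cumulants $\hat f_B$ of a family $(f_S)$ by $f_S=\sum_\pi\prod_{B\in\pi}\hat f_B$, where $\pi$ runs over partitions of $S$. Put

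$$t_{\{i\}}=\psi_{\{i\}}-1,\qquad t_B=\hat\psi_B=\sum_{\alpha\in[N]^B}\kappa_\alpha(a_B)\theta^\alpha\quad(|B|\ge2).$$

Let $|S|\ge2$. Treating the $t_B$, $B\subseteq S$, as indeterminates, $\hat\phi_S$ is a power series in them that depends only on $|S|$. Monomials with more than $kN$ factors vanish on substitution, since each $t_B$ has zero constant term.

Fix a cut $(I,J)$ of $S$ and set to zero every $t_B$ that crosses it. Then $\psi_T=\psi_{T\cap I}\psi_{T\cap J}$ for all $T\subseteq S$. The same factorization holds for $\phi$, and hence $\hat\phi_S=0$. So every monomial of $\hat\phi_S$ contains, for each cut, a factor crossing that cut. In other words, its sets $B$ with $|B|\ge2$ form a connected hypergraph covering $S$. In particular, $\hat\phi_S$ is divisible by $\prod_{i\in S}\theta_i$.

Define a symmetric tensor $D_j$ on the index set $[m]\times[N]$. For distinct $i_1,\dots,i_j$, its entry at $((i_1,\alpha_1),\dots,(i_j,\alpha_j))$ is the coefficient of $\prod_p\theta_{i_p}^{\alpha_p}$ in $\hat\phi_{\{i_1,\dots,i_j\}}$. Its other entries are zero.

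Each of its $N^j$ blocks is a bounded linear combination of connected products of tensors $\mathbf K_{\alpha'}$, multiplied by one-index factors of size $O(\beta)$ and restricted to distinct indices. Order the tensors in each product so that each overlaps an earlier one. Lemma A.1(1) and (2) then give $\|D_j\|_\diamond\le C\lambda$.

**Step 2: realizing the reciprocal.** Let $\tau=(\log n)^{-k-1}$, so that $\|\tau^{-j}D_j\|_\diamond\to0$ for $j\le k$. Apply Lemma 4.5 to these tensors, and set

$$X_{i,\alpha}=\big(\text{coefficient of }\theta_i^\alpha\text{ in }\phi_{\{i\}}\big)+\tau Z_{i,\alpha}.$$

For $2\le j\le k$ distinct values of $i$, the joint cumulants of $X$ are the entries of $D_j$. Consequently,

$$\mathbb E\prod_{i\in S}\Big(1+\sum_{\alpha=1}^NX_{i,\alpha}\theta_i^\alpha\Big)=\phi_S\qquad(|S|\le k). \tag{6}$$

Each $Z_{i,\alpha}$ has variance at most $2$ and degree at most $k-1$. By Fact 3.1, all of them are at most $\log^kn$ in magnitude, except with probability $n^{-\omega(1)}$. Replace $X$ by $0$ on the exceptional event. Now $|X_{i,\alpha}|\le2/\log n$ always, and the coefficients on the left of (6) change by $n^{-\omega(1)}$.

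**Step 3: the vector $W$.** Let $w$ be the Student density with five degrees of freedom, scaled to have variance $\sigma^2-2$. Since $w(s)\asymp(1+|s|)^{-6}$, we have $w(s-t)\le Cw(s)(1+|t|)^6$. Thus, pointwise,

$$|w^{\otimes S}*\mu|\le C\|\mu\|_{(6)}\,w^{\otimes S},\qquad w*\chi\ge cw. \tag{7}$$

Let $\nu$ be $w*\chi$ shifted by $-1$. It is centered, with variance $\sigma^2$ and finite fourth moment.

Given $X$, draw the $W_i$ independently with densities

$$w*\Big(\delta_0+\sum_{\alpha=1}^NX_{i,\alpha}\Theta^{*\alpha}\Big).$$

These integrate to one because $\Theta(\mathbb R)=0$. They are nonnegative for large $n$ by (7). Draw $u$ independently of $W$, and let $\mathsf P$ be the law of $(\langle a_i,u\rangle^2-1+W_i)_{i\le m}$.

By (6), $W_S$ has law $w^{\otimes S}*(\phi_S(\Theta)+\mu')$ with $\|\mu'\|_{(6)}=n^{-\omega(1)}$. As an ordinary polynomial, $\phi_S\psi_S-1$ contains only monomials with some exponent above $N$, so its coefficients are $O(\beta^{N+1})$. By Lemma 4.3, $(\langle a_i,u\rangle^2+W_i)_{i\in S}$ therefore has law

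$$w^{\otimes S}*(\chi^{\otimes S}+\mu''),\qquad\|\mu''\|_{(6)}=O(\beta^{N+1}).$$

By (7), the $S$-marginal of $\mathsf P$ is $(1+e_S)\,\nu^{\otimes S}$ with $\|e_S\|_\infty=O(\beta^{N+1})$.

**Step 4: exact independence.** Put $e_\emptyset=0$ and $\tilde e_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}e_T$. Then $e_S=\sum_{T\subseteq S}\tilde e_T$. Because the marginals are consistent, $\tilde e_S$ integrates to zero against $\nu$ in each of its variables. Define

$$\mathsf R=\Big(1-(n-1)\sum_{1\le|S|\le k}\tilde e_S\Big)\nu^{\otimes m}.$$

This is a probability measure for large $n$, since $nm^k\beta^{N+1}\le n^{2k+1}\beta^{4k+3}\to0$. Its $S$-marginal is $(1-(n-1)e_S)\nu^{\otimes S}$.

Draw $\zeta$ from $(1-\frac1n)\mathsf P+\frac1n\mathsf R$. Every marginal on a set $S$ with $|S|\le k$ is exactly $\nu^{\otimes S}$, and the law is within total variation distance $1/n$ of $\mathsf P$. ∎

### A.6 Proof of Proposition 4.6

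Take $(k-1)$-wise i.i.d. noise $\zeta^0$ from Proposition 4.2, with law $\nu_0$ and variance $\sigma_0^2\in(2,\sigma^2)$. Add i.i.d. $\mathcal N(0,\sigma^2-\sigma_0^2)$ variables to obtain $\zeta^1$, with marginal law $\nu$. Absorbing these variables into $W$, the proof of Theorem 4.1 shows that every estimator fails under $\zeta^1$ with probability at least $1/2-o(1)$.

Choose $t$ with $\nu(|s|>t)=\epsilon/10$. Let $\mathsf T$ be the Markov kernel that adds the Gaussian and then, if the result leaves $[-t,t]$, redraws it from $\nu$ conditioned on $|s|>t$. Then $\nu_0\mathsf T=\nu$.

The density of $\nu$ is bounded below on $[-t,t]$. So $\mathsf T(s,\cdot)\le M\nu$ for all $s$, for some constant $M$ independent of $n$. Hence

$$\mathsf T'(s,\cdot)=\nu-M^{-1}\big(\mathsf T(s,\cdot)-\nu\big)$$

is also a Markov kernel, and $\nu_0\mathsf T'=\nu$.

Given $A$, any $k$ coordinates of $\zeta^0$ have law $\nu_0^{\otimes k}+e$, where $e$ vanishes when any one coordinate is integrated out. Since $k$ is odd, $e\,\mathsf T'^{\otimes k}=-M^{-k}e\,\mathsf T^{\otimes k}$. With probability $p_0=1/(1+M^k)$ apply $\mathsf T$ to all coordinates, and otherwise apply $\mathsf T'$ to all coordinates. The error terms cancel, so the resulting noise is $k$-wise i.i.d. with law $\nu$.

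On the first branch, Markov's inequality shows that at most $\epsilon m$ coordinates are redrawn, with probability at least $0.9$. In that case the adversary restores them to their values in $\zeta^1$. It can do so by sampling the hidden variables from their conditional law given $(A,\zeta)$. Every estimator then fails with probability at least $p_0(0.4-o(1))$. ∎

## Appendix B. Proofs for the Algorithm

### B.1 Proof of Theorem 5.2

Constants here depend only on $k$. Given $(A,\xi)$, round the $\xi_i$ independently to signs with means $\xi_i$. This preserves the hypothesis, and by Jensen's inequality it does not decrease the left side. So assume $\xi\in\{\pm1\}^m$.

Put $H_i=a_ia_i^\top-I$ and $M=\operatorname{av}\xi_iH_i$. Since $\mathbb E|\operatorname{av}\xi_i|^k\le1/m$, it suffices to bound $\mathbb E\|M\|^k$. We have $\|M\|\le1+\|A\|^2/m$. By Cauchy–Schwarz, we may therefore discard events of probability $O(e^{-m/2})$. In particular we work on $\Omega=\{\|A\|\le3\sqrt m\}$, where $\|M\|\le10$.

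For $k=2$, the claim follows from $\|M\|^2\le10\|M\|_F$ on $\Omega$ and $\mathbb E\|M\|_F^2=(n^2+n)/m$. Now let $k\ge4$. For a coloring $c:[m]\to[k]$, put

$$M_j=\frac km\sum_{c(i)=j}\xi_iH_i,\qquad b=C_0\sqrt{n/m},$$

with $C_0$ a large constant.

**Step 1: a decomposition for all signs and colorings.** Fix deterministic $\xi$ and $c$. By Fact 3.2, with probability at least $0.9$ we have $\|M_j\|\le b$ for all $j$.

Condition on the rows of colors $2,\dots,k$, and suppose $\|M_j\|\le b$ for $j\ge2$. Then $\operatorname{tr}(M_1\cdots M_k)$ has mean zero and variance at most

$$\frac{2k^2}m\|M_2\cdots M_k\|_F^2\le Cb^{2k}.$$

So there is a set $\Omega_{\xi,c}\subseteq\Omega$, of probability at least $1/2$, on which all $\|M_j\|\le b$ and $|\operatorname{tr}(M_1\cdots M_k)|\le Cb^k$.

Apply Fact 3.2 and a union bound over the $(2k)^m$ pairs $(\xi,c)$. We obtain an event $\mathcal E\subseteq\Omega$, of probability $1-O(e^{-m/2})$ and depending only on $A$, on which $A$ is within Frobenius distance $C\sqrt m$ of every $\Omega_{\xi,c}$.

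For $A\in\mathcal E$ and any $(\xi,c)$, choose such a nearby $A'\in\Omega_{\xi,c}$. Set $B_j=M_j(A')$ and $R_j=M_j(A)-B_j$. Then

$$\|B_j\|\le b,\qquad|\operatorname{tr}(B_1\cdots B_k)|\le Cb^k,\qquad\|R_j\|_F\le\tfrac km\big(\|A\|+\|A'\|\big)\|A-A'\|_F\le C.$$

**Step 2: a deterministic inequality.** Expand $\operatorname{tr}\prod_j(B_j+R_j)$, recalling that $b\le C_0$. A term with at most one factor $R_j$ has magnitude at most $C\sqrt n\,b^{k-1}$. A term with at least two factors $R_j$ and at least one $B_j$ has magnitude at most $Cb$, by Hölder's inequality for Schatten norms.

Let $d_*=\max_j\|M_j-M\|$, so that $\|R_j-M\|\le d_*+b$. In $\operatorname{tr}(R_1\cdots R_k)$, replace the factors by $R_1$ one at a time. Each replacement costs at most $C(d_*+b)$, because at least two other factors have bounded Frobenius norm. Finally, $k$ is even, so

$$\operatorname{tr}R_1^k\ge\|R_1\|^k\ge\|M\|^k-C(d_*+b).$$

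Altogether, on $\mathcal E$ and for all $(\xi,c)$,

$$\|M\|^k\le\operatorname{tr}(M_1\cdots M_k)+C\big(\sqrt n\,b^{k-1}+b+d_*\big). \tag{8}$$

**Step 3: expectations.** Now take the random $\xi$ and an independent uniform coloring. Each monomial of $\operatorname{tr}(M_1\cdots M_k)$ involves $k$ distinct signs, so its conditional expectation given $A$ is zero.

Given $(A,\xi)$, the matrix $M_j-M=\operatorname{av}(k\mathbb 1\{c(i)=j\}-1)\xi_iH_i$ is a sum of independent centered terms. Use symmetrization, Fact 3.3 and $H_i^2\preceq\|a_i\|^2a_ia_i^\top+I$ to get

$$\mathbb E\,d_*\le\frac{C\sqrt{\log2n}}m\,\mathbb E\Big[\|A\|\max_i\|a_i\|+\sqrt m\Big]\le C\sqrt{\frac nm}\log m.$$

Since $\sqrt n\,b^{k-1}=C\sqrt{n^k/m^{k-1}}$, integrating (8) over $\mathcal E$ proves the theorem. ∎

### B.2 Proof of Theorem 5.1

The algorithm is scale equivariant. So assume that $x:=x^*$ is a unit vector, and hence $r=\sigma$. The hypothesis on $\eta$ makes $\epsilon$ small. All constants below other than $K$ are absolute.

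Write $z_i=\langle a_i,x\rangle$, and $t_i=\langle a_i,v\rangle$ for a unit vector $v$. Let $[s]$ denote $s$ clipped to $[-\sqrt\ell,\sqrt\ell]$.

**Step 1: the sensing vectors.** Let $f:\mathbb R^3\to\mathbb R$ be continuous with at most quadratic growth. As $m/n\to\infty$, the average of $f(\langle a_i,v_1\rangle,\langle a_i,v_2\rangle,\langle a_i,v_3\rangle)$ converges in probability to its expectation, uniformly over unit vectors $v_1,v_2,v_3$.

For bounded Lipschitz $f$, this follows from Hoeffding's inequality on a net and $\|A\|\le3\sqrt m$. It holds for $s^2$ by Fact 3.2, and hence for $(s^2-T)_+=s^2-\min(s^2,T)$. For every $T\ge1$, a general $f$ differs from some bounded Lipschitz function by at most $1/T+C_f\sum_p(s_p^2-T)_+$. This proves the claim.

A standard Gaussian $g$ satisfies $\mathbb P(g^2>\ell)\le\epsilon^2$ and $\mathbb E(g^2-\ell+1)_+\le4\epsilon^2$. So for large $K$, with probability at least $1-\delta/3$, the following hold for all unit $v$ and all nonnegative integers with $p+q=3$:

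$$|\operatorname{av}t_i^2-1|\le\epsilon,\qquad\operatorname{av}(t_i^2-\ell+1)_+\le\epsilon,\qquad\operatorname{av}([t_i]^2-1)^2\le2+\epsilon, \tag{9}$$

$$\big\|\operatorname{av}[z_i]^2(a_ia_i^\top-I)-2xx^\top\big\|\le C\epsilon,\qquad\big\|\operatorname{av}[z_i]^p[t_i]^qa_i-\mathbb E\,z_1^pt_1^qa_1\big\|\le C\epsilon. \tag{10}$$

By (9), at most $\epsilon m$ indices have $t_i^2>\ell$. Also, for all real numbers $s_i$,

$$\|\operatorname{av}s_ia_ia_i^\top\|\le\ell\operatorname{av}|s_i|+\epsilon\max_i|s_i|. \tag{11}$$

**Step 2: the noise.** Define

$$G=\{i:z_i^2\le\ell,\ |\zeta_i|\le\sigma/\sqrt\epsilon\},\qquad\bar\zeta_i=\zeta_i\mathbb 1_G(i),\qquad\Xi=\operatorname{av}\bar\zeta_ia_ia_i^\top.$$

Given $A$, the $\bar\zeta_i$ are $k$-wise independent and $|\mathbb E[\bar\zeta_i\mid A]|\le\sigma\sqrt\epsilon$. Under (9), the vector $\Xi x$ has total conditional variance at most $2\sigma^2\ell n/m$. By Chebyshev's inequality, except with a further probability $\delta/3$,

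$$|G^c|\le3\epsilon m,\quad|\operatorname{av}\bar\zeta_i|\le2\sigma\sqrt\epsilon,\quad\|\Xi x\|\le3\sigma\sqrt\epsilon,\quad\operatorname{av}\bar\zeta_i^2\le(1+\epsilon)\sigma^2,\quad\operatorname{av}\bar\zeta_i^2z_i^2\le2\sigma^2. \tag{12}$$

We claim that, except with another $\delta/3$,

$$\|\Xi\|\le2-\gamma,\qquad\|\operatorname{av}\bar\zeta_i^2z_i^2a_ia_i^\top\|\le\Lambda\sigma^2. \tag{13}$$

In case (a), the conditional means of these matrices have norms at most $2\sigma\sqrt\epsilon$ and $4\sigma^2$, by (9) and (10). Apply Theorem 5.2 to the conditionally centered coefficients, divided by $2\sigma/\sqrt\epsilon$ and $\sigma^2\ell/\epsilon$ respectively. (There is nothing to prove if $\sigma=0$.) Its right side is $O_k(K^{-(k-1)/2}+m^{-1/(2k)}\log m)$, which tends to zero as $K\to\infty$. So the deviations can be made at most $\sigma\sqrt\epsilon$ and $\sigma^2$. Since $3\sigma\sqrt\epsilon\le1$, (13) follows.

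In case (b), write $t_i^2=([t_i]^2-1)+1+(t_i^2-\ell)_+$. Cauchy–Schwarz, (9) and (12) give

$$|v^\top\Xi v|\le\sqrt2\,\sigma(1+\epsilon)+3\sigma\sqrt\epsilon\le2-2\gamma+5\sigma\sqrt\epsilon\le2-\gamma.$$

The second part of (13) follows from (11) and (12).

The rest of the proof is deterministic. Let $U$ be the set of uncorrupted indices.

**Step 3: initialization.** The weights $\mathbb 1_U$ are feasible, so $\|\operatorname{av}\omega_i\tilde a_i\tilde a_i^\top\|\le1+C\epsilon$. By (9) and (11), $\frac1m\sum_{i\in U}\omega_ia_ia_i^\top\succeq(1-C\epsilon\ell)I$. Subtracting,

$$\Big\|\frac1m\sum_{i\notin U}\omega_i\tilde a_i\tilde a_i^\top\Big\|\le C\epsilon\ell. \tag{14}$$

Let $\bar y_i=[z_i]^2+\bar\zeta_i$ and $Y=\ell+\sigma/\sqrt\epsilon$, so that $|\bar y_i|\le Y$. We have $\tilde y_i=\bar y_i$ on $U\cap G$, which omits at most $4\epsilon m$ indices. Hence $|y_i^\circ|\le Y$ for all $i$.

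The numbers $s_i=\omega_iy_i^\circ\mathbb 1_U(i)-\bar y_i$ satisfy $|s_i|\le2Y$ and $\operatorname{av}|s_i|\le CY\epsilon$. By (11) and (14),

$$\big\|\hat\Gamma-\operatorname{av}\bar y_i(a_ia_i^\top-I)\big\|\le CY\epsilon\ell\le C\eta.$$

Let $\Pi=I-xx^\top$. By (10) and (12), $\hat\Gamma$ is within $C\eta$ of $2xx^\top+\Pi\Xi\Pi$. By (13), this matrix has top eigenpair $(2,x)$ and spectral gap at least $\gamma$. The Weyl and Davis–Kahan inequalities give $\operatorname{dist}(x_0,x)\le C\eta/\gamma$. Choose the sign of $x$ so that $\|x_0-x\|\le C\eta/\gamma$.

**Step 4: the gradient at any nearby point.** Consider a point $x+\rho v$ with $0\le\rho\le1$. Its uncorrupted gradient samples are

$$g_i=\big(2\rho z_i^2t_i+3\rho^2z_it_i^2+\rho^3t_i^3-\zeta_iz_i-\rho\zeta_it_i\big)a_i.$$

Let $G'=\{i\in G:t_i^2\le\ell\}$, which omits at most $4\epsilon m$ indices. By (9) and (11)–(13),

$$\Big\|\frac1m\sum_{i\in G'}g_ig_i^\top\Big\|\le V:=C\big(\rho^2\ell^3(1+\sigma^2)+\Lambda\sigma^2\big).$$

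The weights $\mathbb 1_{U\cap G'}$ are feasible, so $\|\operatorname{av}\omega_i\tilde g_i\tilde g_i^\top\|\le2V$. Now

$$\operatorname{av}\omega_i\tilde g_i-\frac1m\sum_{i\in G'}g_i=\frac1m\sum_{i\notin U\cap G'}\omega_i\tilde g_i-\frac1m\sum_{i\in G'}\big(1-\omega_i\mathbb 1_U(i)\big)g_i.$$

Each sum on the right has total weight at most $6\epsilon m$. By Cauchy–Schwarz, the difference has norm $O(\sqrt{\epsilon V})=O(\eta\rho+\sigma\sqrt{\epsilon\Lambda})$.

It remains to compute the sum over $G'$. For $p+q=3$, Cauchy–Schwarz and (9)–(13) give

$$\frac1m\sum_{G'}z_i^pt_i^qa_i=\mathbb E\,z_1^pt_1^qa_1+O(\ell^{3/2}\sqrt\epsilon),$$

$$\frac1m\sum_{G'}\zeta_iz_ia_i=\Xi x+O(\sigma\sqrt{\epsilon\Lambda}),\qquad\frac1m\sum_{G'}\zeta_it_ia_i=\Xi v+O(\sigma\ell\sqrt\epsilon).$$

We have $\mathbb E\,z_1^2t_1a_1=(I+2xx^\top)v$, and the other two expectations have norm $O(1)$. With $Q=2I+4xx^\top-\Xi$, we conclude that

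$$\operatorname{av}\omega_i\tilde g_i=\rho\,Qv+O\big(\rho^2+\eta\rho+\sigma\sqrt{\epsilon\Lambda}\big).$$

**Step 5: contraction.** By (13), the spectrum of $Q$ lies in $[\gamma,8]$. By Step 3, the step size lies in $[1/32,1/8]$. So $\rho_s=\|x_s-x\|$ satisfies, as long as $\rho_s\le1$,

$$\rho_{s+1}\le(1-\gamma/32)\rho_s+C\big(\rho_s^2+\eta\rho_s+\sigma\sqrt{\epsilon\Lambda}\big).$$

Choose a small absolute constant $c'$, and then $c$ small relative to $c'$. Then $\rho_0\le c'\gamma$. Since $\sigma\sqrt{\epsilon\Lambda}\le C\eta\le Cc\gamma^2$, the bound $\rho_s\le c'\gamma$ implies

$$\rho_{s+1}\le(1-\gamma/64)\rho_s+C\sigma\sqrt{\epsilon\Lambda}\le c'\gamma.$$

Induction gives $\rho_P\le e^{-\gamma P/64}+C\sigma\sqrt{\epsilon\Lambda}/\gamma$. Undoing the normalization proves the theorem. ∎
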